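# A rank threshold for complete closed-form geodesics on low-rank tensor manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which manifolds of real tensors with fixed multilinear, tensor train, or tree rank carry a complete Riemannian metric whose geodesics have a closed form. Our closed forms include all finite formulas built from algebraic operations, exponentials, logarithms, and trigonometric functions of subexponentially growing angles. Unless the largest rank at every core exceeds an explicit threshold, no complete metric has such geodesics, and no Lie group acts transitively. Above the threshold we construct such a metric: on the manifold itself when the ranks are unimodal, and in general on a bundle over it with contractible fibers. For multilinear rank $t_1\ge\dots\ge t_d$, such a metric exists if and only if $t_1>(t_2-1)t_3\cdots t_d$.

## 1 Introduction

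Optimization and numerical integration on a manifold are simplest when it has a complete metric and a formula for the geodesics. Such formulas are known for Stiefel and Grassmann manifolds [EAS98] and for positive semidefinite matrices of fixed rank [VAV13]. Jacobsson [Jac25] found them for three families of tensors, by showing that these are homogeneous under $\mathrm{GL}(n_1)\times\dots\times\mathrm{GL}(n_d)$. The Tucker family there requires multilinear rank $t_1=t_2\cdots t_d$. The tensor train (TT) family requires ranks $s_{i-1}s_i\le n_i$ and omits the tensors of lower multilinear rank. Standard manifolds, such as that of multilinear rank $(r,r,r)$ with $r\ge2$, are not covered.

Could another group, or another metric, cover them? There are two difficulties in deciding this.

1. A dimension count can exclude a given group action. It says nothing about other groups, or about metrics without symmetry.
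2. The admissible cores of a decomposition form the complement of several determinantal varieties, whose topology is hard to compute.

We deal with them as follows.

1. We count geodesics. A closed form permits only subexponentially many geodesics between generic points, while the homology of the loop space gives a lower bound for every complete metric.
2. We study the cores fixed by a group of sign changes. These are sparse, and we can find a wedge of two spheres among them explicitly.

The answer depends on one inequality per core. Let $a\ge b$ be the two largest ranks at a core, and let $c$ be the product of its other dimensions. If $a\le(b-1)c$ at some core, then the manifold is not homogeneous under any Lie group, and no complete metric has closed-form geodesics in the sense of Definition 3. This covers multilinear rank $(r,\dots,r)$ for $r\ge2$ and $d\ge3$. It also covers every TT manifold with mode sizes at least $2$ and two equal consecutive ranks at least $2$.

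If $a>(b-1)c$ at every core, we construct a complete metric with closed-form geodesics. It lives on the manifold itself when the ranks do not decrease toward some root, which is automatic for Tucker tensors. For other rank profiles it lives on a bundle with contractible fibers.

Our results concern exact geodesics. They do not exclude retractions or numerical integration, and we do not treat CP rank.

### Related work

The manifold structure of fixed-rank tensors is described in [HRS12, UV13]. Comon, Lim, Qi, and Ye [CLQY20] determine the connectedness of multilinear rank manifolds and compute some of their homotopy groups. Explicit geodesics are known in rank one [SVV22] and in the cases of [Jac25]. We know of no earlier result that excludes all Lie groups, or all complete metrics, on a fixed-rank tensor manifold.

Bounding geodesic counts by loop space homology goes back to Morse, Serre, and Gromov [Gro78], and it is a standard obstruction to zero entropy [Pat99]. We use the version of Paternain and Petean [PP06]. Our upper bound counts integer labels and applies o-minimal finiteness to each label. Chen and Jiang [CJ26] use this mechanism for analytically integrable geodesic flows on closed manifolds. Our fixed point argument combines Borel's localization method [AP93] with the James construction [Hat02, Section 4.J].

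Our positive construction has familiar ingredients: polar factors [MMBS14], quotients by orthogonal changes of basis [DH15, Páe26], and the low-rank matrix exponential used in [Jac25].

### Structure of the paper

Theorems 11 and 12 give the obstruction, and Theorem 14 gives the construction. Section 2 collects background from three fields. Sections 3 and 4 treat the two sides of the threshold for arbitrary trees, and Sections 5 and 6 specialize to Tucker tensors and tensor trains. Two topological lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Multilinear algebra

Fix a finite tree with at least one edge. Give each vertex $v$ a mode size $n_v\ge1$ and each edge $e$ a rank $r_e\ge1$. Deleting $e$ splits the vertices in two, and so unfolds a tensor $T\in\bigotimes_v\mathbb R^{n_v}$ into a matrix $T_{(e)}$. We study
$$\mathcal M=\{T:\operatorname{rank}T_{(e)}=r_e\text{ for all }e\}.$$
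A path gives TT rank, and a star with $n_v=1$ at its center gives multilinear rank. Hierarchical Tucker rank is also a special case.

A *core* at $v$ is an element of $\mathbb R^{n_v}\otimes\bigotimes_{e\ni v}\mathbb R^{r_e}$, a space of dimension $N_v=n_v\prod_{e\ni v}r_e$. Let $C_v$ be the set of cores whose $(N_v/r_e)\times r_e$ unfolding has rank $r_e$ for every $e\ni v$. We assume throughout that $r_e^2\le N_v$ whenever $e\ni v$, which is exactly the condition that all $C_v$ are nonempty. Put
$$\mathcal P=\prod_vC_v,\qquad\Gamma=\prod_e\mathrm{GL}(r_e).$$
The following is standard [UV13]. We recall the argument for our trees.

**Proposition 1.** *The set $\mathcal M$ is an embedded submanifold, and contraction of cores is a principal $\Gamma$-bundle $\mathcal P\to\mathcal M$.*

*Proof.* Choose a root. Contracting the cores beyond $e$ gives a matrix $B_e$ with $r_e$ columns. For cores in $\mathcal P$, induction from the leaves shows that $B_e$ has full column rank. The same holds on the other side of $e$. Hence the contraction $T$ lies in $\mathcal M$, and $B_e$ is a basis of the column space $V_e$ of $T_{(e)}$.

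Conversely, let $T\in\mathcal M$. If $e$ leads from $v$ toward the root, then $V_e\subset\mathbb R^{n_v}\otimes\bigotimes_fV_f$, where $f$ runs over the other edges at $v$. The tensor $T$ lies in the corresponding product at the root. So any choice of bases $B_e$ determines the cores uniquely. These cores lie in $\mathcal P$, since otherwise a rank of $T$ would drop.

Thus $\mathcal P$ is the bundle of such bases. Choosing fixed columns of the unfoldings as bases gives local sections, and these extend smoothly to ambient neighborhoods. ∎

**Definition 2.** Let $a_v\ge b_v$ be the two largest ranks of edges at $v$, with $b_v=1$ at a leaf. Put $c_v=N_v/(a_vb_v)$. The vertex $v$ is *lopsided* if
$$a_v>(b_v-1)c_v,$$
and *balanced* otherwise. The ranks are *unimodal* if a root can be chosen so that, at every other vertex $v$, the edge toward the root has rank $a_v$.

Leaves are always lopsided.

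### 2.2 Tame geometry

We call a map *tame* if it is definable in an o-minimal expansion of the real field [Dri98]. The main example of such an expansion is $\mathbb R_{\mathrm{an,exp}}$ [DM94]. Its definable maps include semialgebraic maps, the real exponential and logarithm, the arctangent, and analytic functions restricted to compact boxes. They are closed under composition, inversion, and finite case distinctions.

We need two facts [Dri98, Chapters 3, 4, and 7].

- In a tame family of sets, the finite members have bounded cardinality.
- For a tame map $\mathbb R^m\to\mathbb R^N$, the points with infinite preimage form a set of dimension less than $m$. This set has $m$-dimensional measure zero.

Let $M$ be an $m$-manifold with a complete Riemannian metric and any smooth embedding in some $\mathbb R^N$. The metric need not be induced by the embedding. Identify $T_pM$ with $\mathbb R^m$.

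**Definition 3.** A *formula* for $\exp_p$ consists of a tame map $\Phi:\mathbb R^m\times\mathbb R^k\to\mathbb R^N$ and a function $R(L)\ge1$ with the following property. Whenever $\|X\|\le L$,
$$\exp_p(X)=\Phi(X,\nu)\quad\text{for some }\nu\in\mathbb Z^k\text{ with }\|\nu\|_\infty\le R(L).$$
It is a *closed form* if $\log R(L)=o(L)$. The metric has *closed-form geodesics* if every $\exp_p$ has a closed form.

The integers count full turns. Indeed, $\sin\theta=\sin(\theta-2\pi\nu)$, and sine is tame on $[0,2\pi]$. So any finite expression in the maps listed above and in sine and cosine gives a formula. It is a closed form if its angles grow subexponentially with $\|X\|$.

Linear solves and QR, singular value, and polar decompositions are semialgebraic, so they are allowed. So is the matrix exponential $\operatorname{mexp}(A)$, when $\|A\|$ grows subexponentially. By Hermite interpolation, it is a semialgebraic function of $A$, its eigenvalues, and their exponentials, and the angles involved are at most $\|A\|_2$. In particular, the geodesics of [EAS98] and [Jac25] have closed forms.

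Write $\#(p,q,L)$ for the number of $X\in T_pM$ with $\|X\|\le L$ and $\exp_p(X)=q$.

**Lemma 4.** *Given a formula for $\exp_p$, there is a constant $C$ such that, for almost every $q\in M$ and all $L$,*
$$\#(p,q,L)\le C\,(2R(L)+1)^k.$$

*Proof.* For each $\nu\in\mathbb Z^k$, the points of $M$ with infinite preimage under $\Phi(\cdot,\nu)$ form a null set. Discard these countably many sets. The remaining preimages are finite members of one tame family, with real parameters $(\nu,q)$. Hence they have at most $C$ elements each. Now sum over $\|\nu\|_\infty\le R(L)$. ∎

### 2.3 Loop spaces

Homology and cohomology have coefficients in $\mathbb F_2$ unless stated otherwise. Put
$$\beta_j(Y)=\sum_{i\le j}\dim H_i(Y).$$
We say that $Y$ has *exponential growth* if $\beta_j(Y)\ge\lambda^j$ for some $\lambda>1$ and all large $j$. It has *polynomial growth* if $\beta_j(Y)$ is bounded by a polynomial in $j$.

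We write $\Omega Y$ for the based loop space and $\Omega_0Y$ for the component of contractible loops. The latter is the loop space of the universal cover $\widetilde Y$.

Let $F\to E\to B$ be a fibration with connected base, such that $\pi_1(B)$ acts trivially on $H_*(F)$. The Serre spectral sequence gives
$$\beta_j(E)\le\beta_j(F)\,\beta_j(B).\tag{2.1}$$
A Lie group $G$ has finitely generated homotopy groups and $\pi_2(G)=0$. Moreover, $\Omega_0G$ has polynomial growth [Bot56].

**Proposition 5** (Gromov; Paternain and Petean)**.** *Let $M$ be a connected complete Riemannian manifold whose universal cover is homotopy equivalent to a finite complex. For each $p$ there is a $\kappa>0$ such that*
$$\#(p,q,L)\ge\beta_j(\Omega_0M)$$
*whenever $q$ is a regular value of $\exp_p$, $L\ge\kappa j$, and $L>2\operatorname{dist}(p,q)$.*

This is [PP06, Corollary 2.2], applied to the map from the finite complex to $M$, together with the Morse inequalities for paths [Mil63, Section 16]. Compactness of $M$ is not required.

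## 3 Balanced ranks

Throughout this section, $v$ is a balanced vertex. We drop the subscript from $a_v$, $b_v$, $c_v$, and $C_v$. The inequalities $b\le a\le(b-1)c$ imply $b\ge2$ and $c\ge2$.

### 3.1 Cores

**Lemma 6.** *The set $C$ is simply connected.*

*Proof.* The cores that are rank deficient along $e$ form a variety of codimension
$$N_v/r_e-r_e+1\ge bc-a+1\ge c+1\ge3.$$
Removing finitely many such varieties from a vector space leaves it simply connected. ∎

For a real representation $U$ of a group $A$, let $S^U=U\cup\{\infty\}$, with base point $\infty$. A superscript $A$ denotes fixed points.

**Lemma 7.** *There is a group $A\cong(\mathbb Z/2)^s$ acting on $C$, and there are representations $U_1,U_2$ of dimension at least $2$ with $U_i^A\ne0$, with the following property. For $W=S^{U_1}\vee S^{U_2}$, there are based maps*
$$\sigma:W^A\to C^A,\qquad f:C\to W,$$
*such that $f$ is equivariant and $f\sigma$ is a based homotopy equivalence of $W^A$.*

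*Proof.* Discard the modes of dimension one, which does not change $C$. The core then has size $m_1\times\dots\times m_k$, where $m_1=a$, $m_2=b$, $k\ge3$, and all $m_i\ge2$. Every mode $i\ge3$ that carries a rank condition has $m_i\le b$.

Write positions in the core as $(h,\alpha)$, where $1\le h\le a$ and $\alpha=(\alpha_2,\dots,\alpha_k)$. For $\alpha\in\{1,2\}^{k-1}$, let $\bar\alpha$ be obtained by exchanging $1$ and $2$ in every coordinate.

*The group.* There are $(b-1)c\ge a$ multi-indices with $\alpha_2\ge2$. We can therefore choose distinct ones $\alpha^1,\dots,\alpha^a$, beginning with
$$\alpha^1=(2,2,\dots,2),\qquad\alpha^2=(2,1,\dots,1),$$
$$\alpha^h=(\min(h,m_2),\dots,\min(h,m_k))\quad\text{for }3\le h\le b.$$
Let $I$ be the set of $h$ with $\alpha^h\in\{1,2\}^{k-1}$. It contains $1$ and $2$.

Let $A$ be the group of choices of signs $\epsilon_i(l)=\pm1$, for $2\le i\le k$ and $1\le l\le m_i$, subject to the single constraint
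$$\prod_{i=2}^k\epsilon_i(1)\epsilon_i(2)=1.\tag{3.1}$$
Put $\epsilon(\alpha)=\prod_i\epsilon_i(\alpha_i)$, and let $\epsilon$ multiply the entry at $(h,\alpha)$ by $\epsilon(\alpha^h)\epsilon(\alpha)$. This is a diagonal change of basis in each mode, so it preserves $C$.

The entry at $(h,\alpha)$ is fixed by $A$ exactly when the monomial $\epsilon(\alpha^h)\epsilon(\alpha)$, after cancelling squares, is either empty or the monomial in (3.1). This means that $\alpha=\alpha^h$, or that $h\in I$ and $\alpha=\bar\alpha^h$. So the fixed cores are those of the form
$$\sum_{h=1}^a\xi_h\,e_{(h,\alpha^h)}+\sum_{h\in I}\eta_h\,e_{(h,\bar\alpha^h)},\tag{3.2}$$
where the $e_{(h,\alpha)}$ are the standard basis tensors.

*The map $\sigma$.* The multi-indices $\alpha^h$ and $\bar\alpha^h$ in (3.2) are all distinct, since the latter have index $1$ in mode $2$. Thus two positions with different $h$ differ in at least two modes. Two positions with the same $h$ differ in $k-1\ge2$ modes. It follows that the slices of (3.2) along any one mode have disjoint supports. They are linearly independent as soon as none of them vanishes.

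Set $\xi_h=1$ for $h\ge2$. We check the slices.

- In mode $1$, the first slice contains $\xi_1$ and $\eta_1$. Every other slice contains a $1$.
- In mode $2$, the first slice contains all $\eta_h$. Slice $h\ge2$ contains $\xi_h=1$.
- In a mode $i\ge3$ with $m_i\le b$, the first slice contains $\xi_2=1$. The second contains $\xi_1$ and $\eta_2$. Slice $h\ge3$ contains $\xi_h=1$.

So the core lies in $C$ whenever
$$(\xi_1,\eta_1)\ne0,\qquad\eta\ne0,\qquad(\xi_1,\eta_2)\ne0.$$
In particular, $C^A$ contains the circle and the sphere
$$\Sigma_1=\{\xi_1^2+\eta_1^2=1,\ \eta_2=1,\ \eta_h=0\text{ for }h>2\},$$
$$\Sigma_2=\{\xi_1=1,\ \|\eta\|=1\}.$$
They meet in exactly one point, which we take as the base point of $C$.

Let $U_i$, for $i=1,2$, be spanned by the basis tensors with index $1$ in mode $i$, other than the one at $(1,\dots,1)$. Then $U_1^A$ has the single coordinate $\xi_1$, and $U_2^A$ has the coordinates $\eta_h$ for $h\in I\setminus\{1\}$. Hence $W^A\cong\Sigma_1\vee\Sigma_2$, and we let $\sigma$ be the inclusion.

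*The map $f$.* Let $\tau(X)$ be the entry of the core $X$ at $(1,\dots,1)$. It is $A$-invariant, and it equals $\eta_1$ on (3.2). Let $u_i(X)$ be the projection of $X$ to $U_i$. Define
$$f(X)=\begin{cases}u_1(X)/\tau(X)\in S^{U_1}&\text{if }\tau(X)>0,\\ u_2(X)/\tau(X)\in S^{U_2}&\text{if }\tau(X)<0,\\ \infty&\text{if }\tau(X)=0.\end{cases}$$
The first slices of $X\in C$ in modes $1$ and $2$ are nonzero. So both $u_i(X)$ are nonzero where $\tau(X)=0$, and $f$ is continuous. It is also based and equivariant.

The half $\eta_1>0$ of $\Sigma_1$ is mapped homeomorphically onto $U_1^A$, by $\xi_1/\eta_1$. The half $\eta_1<0$ of $\Sigma_2$ is mapped homeomorphically onto $U_2^A$, by $(\eta_h/\eta_1)_{h\ne1}$. On the two remaining open halves, $f$ takes values of norm at least $1$, which we can push radially to $\infty$. Thus $f\sigma$ is based homotopic to a wedge of two maps of degree $\pm1$. ∎

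The next lemma transfers this information from the fixed points to the whole space. It is proved in Appendix A.

**Lemma 8.** *Let $A\cong(\mathbb Z/2)^s$ act on a based space $C$, and suppose that there are $U_1$, $U_2$, $\sigma$, and $f$ as in Lemma 7. Then $\Omega C$ has exponential growth.*

### 3.2 Smooth manifold

To pass from one core to $\mathcal M$, we need to compare loop spaces with their universal covers. The following is proved in Appendix B.

**Lemma 9.** *Let $Y$ be a manifold with finitely generated $\pi_2(Y)$, and put $E=\Omega_0Y$. Then $E$ has exponential growth if and only if $\widetilde E$ does.*

**Lemma 10.** *Let $M$ be a smooth manifold homotopy equivalent to a component of $\mathcal M$. Then $\Omega_0M$ has exponential growth, and $\widetilde M$ is homotopy equivalent to a finite complex.*

*Proof.* Each factor $C_w$ of $\mathcal P$ has finitely generated homotopy groups. If $w$ is balanced, this holds because $C_w$ is simply connected and semialgebraic. If $w$ is lopsided, then $C_w$ is homotopy equivalent to a Stiefel manifold by Lemma 13 below.

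By the exact sequence of $\mathcal P\to\mathcal M$, the groups $\pi_i(M)$ are finitely generated for $i\ge2$. So $\widetilde M$ has finitely generated integral homology in each degree, and none above its dimension. It is therefore homotopy equivalent to a finite complex [Hat02, Proposition 4C.1].

Choose compatible base points in $\mathcal P$ and in the given component of $\mathcal M$. Put $E=\Omega_0\mathcal P$ and $B=\Omega_0\mathcal M$. By Lemma 6, $\Omega C$ is a factor of $E$. By Lemmas 7, 8, and 9, both $E$ and $\widetilde E$ have exponential growth.

The fibration $E\to B$ lifts to a fibration $\widetilde E\to\widetilde B$. Its fiber is connected and covers $\Omega_0\Gamma$. Since $\pi_1(\Omega_0\Gamma)=\pi_2(\Gamma)=0$, the fiber is $\Omega_0\Gamma$. Now (2.1) gives
$$\beta_j(\widetilde E)\le\beta_j(\Omega_0\Gamma)\,\beta_j(\widetilde B).$$
The first factor on the right is polynomially bounded. So $\widetilde B$ has exponential growth, and so does $B$ by Lemma 9. ∎

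Recall that a *biquotient* is the quotient of a Lie group $G$ by a free and proper two-sided action of a closed subgroup of $G\times G$. Homogeneous spaces are special cases.

**Theorem 11.** *Suppose that some vertex is balanced. Then no Lie group acts transitively on any component of $\mathcal M$. More generally, no component is homotopy equivalent to a biquotient.*

*Proof.* Let $M$ be a component of a biquotient of $G$. It is the base of a principal bundle whose total space is a union of components of $G$. Passing to universal covers gives a bundle $\widetilde G\to\widetilde M$ whose fiber is a connected Lie group $H$.

In the induced fibration $\Omega\widetilde G\to\Omega\widetilde M\to H$, the group $\pi_1(H)$ acts trivially on the homology of the fiber. This is because the fibration is pulled back from the path fibration over the simply connected space $\widetilde G$. By (2.1), $\Omega_0M$ has polynomial growth. Lemma 10 now gives the claim. ∎

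### 3.3 Geodesics

**Theorem 12.** *Suppose that some vertex is balanced. Let $M$ be a component of $\mathcal M$, or any smooth manifold homotopy equivalent to one. For every complete Riemannian metric on $M$ and every $p\in M$, the following hold.*

1. *There is a $\delta>0$ such that $\#(p,q,L)\ge e^{\delta L}$ for every regular value $q$ of $\exp_p$ and all $L$ sufficiently large, depending on $q$.*
2. *Every formula for $\exp_p$ satisfies $R(L)\ge e^{\delta'L}$ for some $\delta'>0$ and all large $L$. In particular, $\exp_p$ has no closed form.*

*Proof.* The first claim follows from Lemma 10 and Proposition 5, with $j=\lfloor L/\kappa\rfloor$. By Sard's theorem, some regular value $q$ also satisfies Lemma 4. Then $e^{\delta L}\le C(2R(L)+1)^k$ for all large $L$, which gives the second claim. ∎

*Remark.* The second claim makes the role of the growth condition in Definition 3 explicit. An elementary expression for $\exp_p$, if one exists at all, must evaluate a sine or cosine at angles that are exponentially large in the length of the tangent vector.

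## 4 Lopsided ranks

### 4.1 Representatives

Let $\mathrm{St}(m,a)$ be the Stiefel manifold of $m\times a$ matrices with orthonormal columns. Let $\mathrm{Sym}(a)$ be the space of symmetric $a\times a$ matrices.

**Lemma 13.** *Let $v$ be lopsided, and let $e\ni v$ have rank $a_v$. Then $C_v$ consists of all cores $X$ for which $X_{(e)}$ has rank $a_v$. Hence the polar decomposition $X_{(e)}=Q\operatorname{mexp}(S)$ is a diffeomorphism*
$$C_v\cong\mathrm{St}(N_v/a_v,a_v)\times\mathrm{Sym}(a_v).\tag{4.1}$$

*Proof.* Suppose that $X$ is rank deficient along another edge $e'$. After a change of basis, one slice along $e'$ vanishes. Then
$$\operatorname{rank}X_{(e)}\le\frac{N_v}{a_v}\Big(1-\frac1{r_{e'}}\Big)\le\frac{N_v}{a_v}\Big(1-\frac1{b_v}\Big)=(b_v-1)c_v<a_v.$$
So full rank along $e$ implies full rank along every other edge. ∎

Suppose from now on that every vertex is lopsided. Let $K=\prod_e\mathrm O(r_e)$ and
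$$\widehat{\mathcal M}=\mathcal P/K.$$
This is a bundle over $\mathcal M$ with contractible fiber $\Gamma/K$. In the notation of Proposition 1, a point of $\widehat{\mathcal M}$ is a tensor together with an inner product on each $V_e$. We embed $\widehat{\mathcal M}$ in a Euclidean space by $(T,(B_eB_e^{\mathsf T})_e)$, which is polynomial in the cores.

If the ranks are unimodal, we can do without the fiber. Choose the root as in Definition 2, and use the edge toward the root in (4.1) at every other vertex. Let $\mathcal P^\circ\subset\mathcal P$ be given by $S=0$ at all of these vertices. By induction from the leaves, $\mathcal P^\circ$ corresponds exactly to the orthonormal bases $B_e$. Therefore
$$\mathcal M=\mathcal P^\circ/K.$$

### 4.2 Riemannian manifold

By (4.1), both $\mathcal P$ and $\mathcal P^\circ$ are products of Stiefel manifolds and vector spaces. Give the Stiefel factors the canonical metric of [EAS98], and give the vector spaces the Frobenius metric. These product metrics are complete.

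The group $K$ acts on each factor (4.1) by
$$(Q,S)\mapsto(O_1QO_2,\ O_2^{\mathsf T}SO_2),$$
with orthogonal $O_1$ and $O_2$. So it acts by isometries, and it acts freely by Proposition 1. The quotients therefore inherit complete metrics, for which the projections are Riemannian submersions. Their geodesics are the images of the geodesics with horizontal initial velocity.

### 4.3 Geodesics

By [EAS98], the geodesic in (4.1) through $(Q,S)$ with velocity $(\dot Q,\dot S)$ is
$$t\mapsto\big(\operatorname{mexp}(t\Theta)\,Q,\ S+t\dot S\big),\tag{4.2}$$
where
$$\Theta=ZQ^{\mathsf T}-QZ^{\mathsf T},\qquad Z=\dot Q-\tfrac12QQ^{\mathsf T}\dot Q.$$

**Theorem 14.** *Suppose that every vertex is lopsided. Then $\widehat{\mathcal M}$ has a complete metric with closed-form geodesics. If the ranks are also unimodal, then so does $\mathcal M$.*

*In both cases, given a representative in the coordinates (4.1) and the horizontal lift of a tangent vector $X$, a representative of $\exp_p(X)$ can be estimated in*
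$$O\Big(\sum_v\big[N_va_v+a_v^3\log(2+\|X\|)\big]\Big)$$
*basic operations.*

As in [Jac25], "estimated" means that one matrix function per core is evaluated by scaling and squaring, with a Padé approximant of fixed degree. Rounding errors are not analyzed.

*Proof.* The horizontal lift is linear in $X$. Formula (4.2) and the reconstruction of the cores use only exponentials of matrices of norm $O(1+\|X\|)$. The projection to the quotient is polynomial. This gives a closed form with $R(L)=O(1+L)$.

For the cost, write $\Theta=FG$ with $F=[\,Z\ \ {-Q}\,]$ and $G=[\,Q\ \ Z\,]^{\mathsf T}$. With $\psi_1(x)=(e^x-1)/x$, we have
$$\operatorname{mexp}(\Theta)Q=Q+F\,\psi_1(GF)\,GQ.$$
The products cost $O(N_va_v)$ operations. The matrix $GF$ has size $2a_v\times2a_v$, and evaluating $\psi_1$ on it costs $O(a_v^3\log(2+\|X\|))$ operations [Jac25, Section 3.5]. ∎

Together with Section 3, this shows that the threshold is sharp.

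**Corollary 15.** *The following are equivalent.*

1. *Every vertex is lopsided.*
2. *$\mathcal M$ is homotopy equivalent to a compact biquotient.*
3. *$\mathcal M$ is homotopy equivalent to a complete Riemannian manifold with closed-form geodesics.*

*For unimodal ranks, they are also equivalent to the existence of a complete metric with closed-form geodesics on $\mathcal M$ itself.*

*Proof.* Assume the first condition. Scaling every $S$ to zero retracts $\widehat{\mathcal M}$ onto $\big(\prod_v\mathrm{St}(N_v/a_v,a_v)\big)/K$, which is a biquotient of $\prod_v\mathrm O(N_v/a_v)$. Since $\widehat{\mathcal M}\to\mathcal M$ is a homotopy equivalence, the second condition follows. The other implications are Theorems 11, 12, and 14. ∎

For lopsided ranks that are not unimodal, we do not know whether $\widehat{\mathcal M}$ can always be replaced by $\mathcal M$ in Theorem 14.

## 5 The Tucker manifold

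Let $d\ge3$, and let $\Lambda\subset\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_d}$ be the manifold of multilinear rank $(t_1,\dots,t_d)$. Order the modes so that $t_1\ge\dots\ge t_d\ge1$. It is nonempty when $t_i\le n_i$ for all $i$ and $t_1\le t_2\cdots t_d$, which we assume.

The tree is a star, so the ranks are unimodal with the center as root. At the center, $a=t_1$, $b=t_2$, and $c=t_3\cdots t_d$.

**Corollary 16.** *The manifold $\Lambda$ has a complete metric with closed-form geodesics if and only if*
$$t_1>(t_2-1)\,t_3\cdots t_d.$$
*If this inequality fails, then no Lie group acts transitively on $\Lambda$.*

When the inequality holds, $t_2\cdots t_d\le2t_1$. The cost in Theorem 14 is then
$$O\Big(\sum_i\big[n_it_i^2+t_i^3\log(2+\|X\|)\big]\Big),$$
the same order as in [Jac25]. For example, let $d=3$ and $t_2=t_3=10$, so that $10\le t_1\le100$. The construction in [Jac25] covers $t_1=100$, and the dimension count there excludes a dense orbit for $t_1<98$. Corollary 16 gives complete closed-form geodesics for $91\le t_1\le100$ and rules them out for $t_1\le90$.

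*Remark.* The obstruction is confined to the central core. For any ranks, $\Lambda=\big(\prod_i\mathrm{St}(n_i,t_i)\times C\big)/K$. Give $C$ the metric induced on the graph of
$$X\mapsto\big(\log\det X_{(i)}^{\mathsf T}X_{(i)}\big)_{i=1}^d.$$
The graph is closed, so this $K$-invariant metric is complete. The resulting geodesics on $\Lambda$ are given by (4.2) on the Stiefel factors and by an ordinary differential equation on $C$, whose size does not depend on the $n_i$.

## 6 The tensor train manifold

Let $d\ge3$ and $n_i\ge2$, and let $\mathcal T$ be a nonempty manifold of fixed TT rank $(s_1,\dots,s_{d-1})$. At an interior vertex $i$, the numbers $a$ and $b$ are the larger and smaller of $s_{i-1}$ and $s_i$, and $c=n_i$.

**Corollary 17.** *Suppose that*
$$\max(s_{i-1},s_i)\le n_i\big(\min(s_{i-1},s_i)-1\big)\tag{6.1}$$
*for some $2\le i\le d-1$. This holds, for example, if $s_{i-1}=s_i\ge2$. Then no Lie group acts transitively on $\mathcal T$, and no complete metric on $\mathcal T$ has closed-form geodesics.*

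*Conversely, suppose that (6.1) fails for every such $i$, and that $s_1\le\dots\le s_j\ge\dots\ge s_{d-1}$ for some $j$. Then $\mathcal T$ has a complete metric with closed-form geodesics.*

When $s_{i-1}s_i\le n_i$ for all $i$, with $s_0=s_d=1$, the tensors of maximal multilinear rank form an open dense homogeneous subset of $\mathcal T$ [Jac25]. Corollary 17 shows that, whenever (6.1) holds for some $i$, passing to a proper subset is unavoidable. No choice of group makes all of $\mathcal T$ homogeneous, and no complete metric on all of $\mathcal T$ has closed-form geodesics.

## A Growth from fixed points

We prove Lemma 8. Write $H_A^*(Z)=H^*(EA\times_AZ)$ for Borel cohomology. Recall that $H^*(BA)$ is a polynomial ring on $s$ generators of degree one.

*Proof.* Split $U_i=\mathbb R\oplus U_i'$, with trivial action on $\mathbb R$. Then $W$ is the reduced suspension of the connected space $Y=S^{U_1'}\vee S^{U_2'}$.

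Let $JY$ be the James construction, that is, the space of words in $Y$ with the base point as identity. Let $J_\ell Y$ consist of the words of length at most $\ell$. James's map $JY\to\Omega W$ is a weak homotopy equivalence [Hat02, Theorem 4J.1]. It is equivariant if the time allotted to each letter is chosen by an $A$-invariant function. Hence
$$H_A^*(\Omega W)\cong H_A^*(JY).$$

*Step 1: the filtration quotients.* We have
$$J_\ell Y/J_{\ell-1}Y=Y^{\wedge\ell}=\bigvee_{w\in\{1,2\}^\ell}S^{U'_w},\qquad U'_w=U'_{w_1}\oplus\dots\oplus U'_{w_\ell}.$$
For any representation $U$, the Thom isomorphism makes $\widetilde H_A^*(S^U)$ a free $H^*(BA)$-module with one generator, in degree $\dim U$. Restriction to $S^{U^A}$ is multiplication by the top Stiefel–Whitney class of $U/U^A$. This class is a product of nonzero linear forms, so the restriction is injective.

Next, by the Künneth theorem, the quotient map $(Y^A)^\ell\to(Y^A)^{\wedge\ell}$ is injective on reduced cohomology. It factors through $J_\ell(Y^A)$, and $A$ acts trivially on all three spaces. Together, these observations show that the composite
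$$H_A^*(J_\ell Y,J_{\ell-1}Y)\to H_A^*\big(J_\ell(Y^A),J_{\ell-1}(Y^A)\big)\to H_A^*\big(J_\ell(Y^A)\big)\tag{A.1}$$
is injective.

*Step 2: the whole loop space.* The map (A.1) factors through $H_A^*(J_\ell Y)$. So the long exact sequence of the pair breaks into short exact sequences
$$0\to H_A^*(J_\ell Y,J_{\ell-1}Y)\to H_A^*(J_\ell Y)\to H_A^*(J_{\ell-1}Y)\to0.\tag{A.2}$$
By (A.1), (A.2), and induction on $\ell$, the restriction $H_A^*(J_\ell Y)\to H_A^*(J_\ell(Y^A))$ is injective.

Since $Y$ is connected, $H_A^i(JY)=H_A^i(J_\ell Y)$ for $\ell>i$. Hence restriction from $JY$ to $J(Y^A)$ is injective. The map $J(Y^A)\to\Omega W$ factors through $\Omega(W^A)$, so
$$H_A^*(\Omega W)\to H_A^*(\Omega(W^A))\tag{A.3}$$
is injective as well.

Put $D=\max_i\dim U_i'$. By (A.2), the $2^\ell$ Thom classes at level $\ell$ extend to linearly independent classes on $JY$. Therefore
$$\sum_{i\le D\ell}\dim H_A^i(\Omega W)\ge2^\ell.$$

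*Step 3: pulling back to $C$.* The composite
$$\Omega(W^A)\xrightarrow{\ \Omega\sigma\ }\Omega C\xrightarrow{\ \Omega f\ }\Omega W$$
is a homotopy equivalence of $\Omega(W^A)$ followed by the inclusion. By (A.3), the map $(\Omega f)^*:H_A^*(\Omega W)\to H_A^*(\Omega C)$ is injective.

Finally, consider the Serre spectral sequence $H^p(A;H^q(\Omega C))\Rightarrow H_A^{p+q}(\Omega C)$. Since $A$ is a $2$-group, every finite-dimensional $\mathbb F_2[A]$-module has a filtration with trivial quotients. Hence
$$2^\ell\le\sum_{i\le D\ell}\dim H_A^i(\Omega C)\le\beta_{D\ell}(BA)\,\beta_{D\ell}(\Omega C).$$
As $\beta_j(BA)\le(j+1)^s$, the space $\Omega C$ has exponential growth. ∎

## B Covers of loop spaces

We prove Lemma 9.

*Proof.* The group $\pi=\pi_1(E)=\pi_2(Y)$ is finitely generated and abelian. The space $E$ is a connected H-space, so multiplication by a loop in $E$ gives a homotopy from the identity to itself. Lifting this homotopy shows that every deck transformation of a connected cover of $E$ is homotopic to the identity.

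We can therefore apply (2.1) to $\widetilde E\to E\to K(\pi,1)$. The base has polynomial growth, so $\beta_j(E)$ is at most a polynomial in $j$ times $\beta_j(\widetilde E)$.

For the converse, factor $\widetilde E\to E$ into finitely many covers $E'\to E''$, each with deck group $\mathbb Z$ or $\mathbb Z/p$ for a prime $p$. The deck group acts trivially on homology.

- For $\mathbb Z$, the Wang sequence shows that $H_i(E')\to H_i(E'')$ is injective.
- For odd $p$, the transfer shows that this map is an isomorphism.
- For $p=2$, the Gysin sequence gives $\dim H_i(E')\le2\dim H_i(E'')$.

Thus $\beta_j(\widetilde E)$ is at most a constant times $\beta_j(E)$. ∎
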